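\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Remark}{\bf Remark}[section]
\newtheorem{Definition}{\bf Definition}[section]
\newtheorem{Theorem}{\bf Theorem}[section]
\newtheorem{Lemma}{\bf Lemma}[section]
\newtheorem{Property}{Property}[section]
\newtheorem{Assumption}{\bf Assumption}[section]
\newtheorem{ALemma}{\bf Lemma}
\renewcommand{\theALemma}{A.\arabic{ALemma}}
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}
\newcommand{\R}{{\mathbb R}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\LARGE \bf A Universal Linear Control Law for Cooperative Robust Output Regulation of Discrete-Time Time-Delay Agents without Exponentially Unstable Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}
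\maketitle

\begin{abstract}
This paper asks how much must be known about a discrete-time linear multi-agent system with constant delays in order to regulate it by a linear distributed control law. For an exosystem with spectrum on the unit circle, we show that its minimal polynomial and the numbers of inputs and outputs suffice. We construct one linear time-varying law with growing memory, which all followers run on a common clock using only delayed relative outputs. It drives the tracking errors to zero on every leader-rooted digraph, for all input delays and every common communication delay. The followers may be different and of any order. They need only be stabilizable and detectable, satisfy the usual rank condition, and have no eigenvalue outside the closed unit disc. The last condition is necessary for such a law. The law can be given any prescribed subexponential rate, while no linear law converges exponentially on the whole class. If the followers are also square and lie in a compact set whose eigenvalues miss a point of the unit circle, and the delays and the conditioning of the digraph are bounded, then a finite-dimensional periodic law gives exponential stability and regulation.
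\end{abstract}

\section{INTRODUCTION}

In cooperative output regulation, a group of followers must track a leader and reject disturbances while each follower sees only its neighbors. The distributed internal model approach \cite{Wang,SuHong}, which builds on the internal model principle \cite{Da,FW}, is used when the followers are uncertain. Regulation then survives every perturbation that preserves closed-loop stability. How much uncertainty can be tolerated is therefore decided by the stabilizer.

Input and communication delays were brought into this approach by Lu and Huang \cite{Lu} in continuous time and by Yan and Huang \cite{YH} in discrete time. The design in \cite{YH} uses a nominal model common to all followers, the values of the delays, and a bound on the eigenvalues of a graph matrix. Its output feedback version also exchanges observer states. Regulation is guaranteed on an unspecified neighborhood of the nominal model. To apply a low gain method, the authors assume that this model has no eigenvalue outside the closed unit disc. Two questions remain: how large can the uncertainty be, and does the eigenvalue assumption belong to the problem or only to the method?

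We answer both questions for linear time-varying control laws, exosystems with spectrum on the unit circle, constant delays, and a communication delay common to all followers.

\begin{enumerate}
\item One law regulates \emph{all} networks whose digraph is leader-rooted and whose followers individually satisfy the assumptions placed on the nominal model in \cite{YH} (Theorem \ref{thmU}). It does not depend on the models, orders, control directions, delays, digraph, or number of followers. The followers share a clock, but they have no labels and exchange no controller states. The memory of the law grows with time.
\item Suppose in addition that the followers are square and lie in a compact set whose eigenvalues miss a point of the unit circle, and that the delays and the conditioning of the digraph are bounded. Then the law can be finite-dimensional and periodic, with an exponential rate independent of the number of followers (Theorem \ref{thmP}).
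\item The eigenvalue assumption is necessary for the first result, the convergence there cannot be made exponential, and the missing point cannot be dropped from the second (Theorem \ref{thmC}).
\end{enumerate}

To obtain these results, we attach an internal model to the input of each follower and stabilize the resulting auxiliary augmented system. There are two difficulties. First, a linear law cannot identify a model and then use it. It can only send signals through the network. In this way identical followers can apply the transposes of their own dynamics, but not the transpose of a directed graph. We show that this partial transpose is enough, because the graph matrix has a diagonal Lyapunov function. Second, such experiments take time and are masked by an unknown, possibly growing, free motion. We remove this motion by linear prediction, and obtain a contraction by $2^{-k}$ in a time polynomial in $k$. This outweighs the growth of the free motion.

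Technically, the closest earlier work is that of Miller \cite{Mi}, whose linear periodic controllers handle compact sets of continuous-time plants by probing and polynomial approximation. We take from it the idea of evaluating a control law by probing. That method is centralized and relies on fast sampling, which is not available here. Applying an adjoint through experiments is an idea from iterative learning control \cite{Bo}, and the exponentially accurate prediction of signals with a spectral gap goes back to \cite{Ro}. In discrete time, periodic controllers stabilize finite sets of plants \cite{KPT}, but general compact sets require nonlinear feedback \cite{Sh}. The classical universal stabilizers, such as \cite{Ma}, are nonlinear and centralized.

For networks, large uncertainty has been treated by high gain for continuous-time minimum phase agents \cite{Su14}, and controller exchange has been avoided for such agents in \cite{Gr}. The scale-free protocols of \cite{Liu,No} do not depend on the graph and tolerate unknown bounded input delays, but they use the agent models and exchange controller states. The recent discrete-time design \cite{GS} admits heterogeneous followers and starts from their nominal models. To our knowledge, no linear law independent of both the models and the digraph was known for the present class of followers. The limitation caused by unstable eigenvalues is of a familiar kind \cite{YX,Qi,Wu}. We include a proof in the form needed here.

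Section \ref{secP} states the problem, and Section \ref{secF} reduces it to stabilization. Section \ref{secM} contains the theorems and their proofs. Section \ref{secE} revisits the example of \cite{YH}, and Section \ref{secC} concludes. Two lemmas on polynomials are proved in the Appendix.

{\bf Notation.} The spectrum and the spectral radius of $A$ are $\sigma(A)$ and $\rho(A)$. The Euclidean norm is $|\cdot|$, and $\mbox{col}$ stacks vectors. A \emph{subexponential rate} is a nondecreasing function $\psi:\{0,1,\dots\}\to[0,\infty)$ with $\psi(t)/t\to0$.

\section{PROBLEM FORMULATION AND PRELIMINARIES}\label{secP}

\subsection{Graph}

We use weighted digraphs $\bar{\mathcal G}$ on the nodes $0,1,\dots,N$, where node $0$ is the leader. The weight $a_{ij}$ is positive if there is an edge from $j$ to $i\ne j$, and is zero otherwise. The digraph is \emph{leader-rooted} if every node is reachable from node $0$. Define $H\in\R^{N\times N}$ by $H_{ii}=\sum_{j=0}^Na_{ij}$ and $H_{ij}=-a_{ij}$ for $i\ne j$.

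For $\kappa\ge1$, let $\mathbb G(\kappa)$ be the set of digraphs, of any size, for which there are $\pi_1,\dots,\pi_N>0$ such that the inner product $\ip fg=\sum_i\pi_if_i^Tg_i$ and its norm satisfy
\begin{equation}\label{acc}
\ip{f}{Hf}\ge\kappa^{-1}\|f\|^2,\qquad \|Hf\|\le\kappa\|f\|,\qquad f\in\R^N .
\end{equation}
For example, $\mathbb G(\kappa)$ contains every digraph with $H=H^T$ and $\sigma(H)\subset[1/\kappa,\kappa]$. From \eqref{acc},
\begin{equation}\label{accinv}
\ip{f}{H^{-1}f}\ge\kappa^{-3}\|f\|^2,\qquad \|H^{-1}f\|\le\kappa\|f\| .
\end{equation}
When the $f_i$ are vectors, we write $H$ for $H\otimes I$, and \eqref{acc} and \eqref{accinv} still hold. In this inner product a block diagonal matrix $\mbox{diag}(Y_i)$ has norm $\max_i\|Y_i\|$ and adjoint $\mbox{diag}(Y_i^T)$.

\begin{Remark}\label{remG}
Every leader-rooted digraph belongs to $\mathbb G(\kappa)$ for all large $\kappa$. Indeed, the eigenvalues of $H$ have positive real parts \cite[Lemma 1]{Su12}, so $H$ is a nonsingular M-matrix. Hence $PH+H^TP$ is positive definite for some $P=\mbox{diag}(\pi_i)$ with $\pi_i>0$ \cite[Ch.~6, Theorem 2.3]{BP}. The $\pi_i$ are used only in the analysis.
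\end{Remark}

\subsection{Problem Formulation}

The followers $i=1,\dots,N$ and the exosystem are
\begin{equation}\label{sys}
\begin{aligned}
x_i(t+1)&=A_ix_i(t)+B_iu_i(t-r_i)+E_iv(t), & y_i(t)&=C_ix_i(t),\\
v(t+1)&=Sv(t), & y_0(t)&=-Fv(t),
\end{aligned}
\end{equation}
where $x_i\in\R^{n_i}$, $u_i\in\R^m$, $y_i\in\R^p$, $m\ge p$, and $r_i\ge0$ is an integer. The tracking errors are $e_i=y_i-y_0$. The only signal available to follower $i$ is
\begin{equation}\label{meas}
\eta_i(t)=\sum_{j=0}^Na_{ij}\big(y_i(t-r_{com})-y_j(t-r_{com})\big)=\sum_{j=1}^NH_{ij}e_j(t-r_{com}),
\end{equation}
where the integer $r_{com}\ge0$ is the communication delay. Inputs and outputs at negative times are part of the initial condition.

A \emph{linear control law} has the form
\begin{equation}\label{law}
\zeta_i(t+1)=K_1(t)\zeta_i(t)+K_2(t)\eta_i(t),\qquad u_i(t)=K_3(t)\zeta_i(t)+K_4(t)\eta_i(t).
\end{equation}
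The matrices are fixed in advance and are the same for all $i$. The dimension of $\zeta_i(t)$ may depend on $t$. The law is \emph{periodic} if this dimension is constant and the matrices are periodic in $t$.

Let $\mu_S$ be the minimal polynomial of $S$. An \emph{$S$-signal} is a vector sequence that satisfies the scalar linear recurrence with characteristic polynomial $\mu_S$. We will always have $\sigma(S)$ on the unit circle. An $S$-signal then extends to all integers $t$, grows at most polynomially, and tends to zero only if it is zero.

\begin{Definition}
Given $S$ and a class of systems \eqref{sys}, \eqref{meas}, the cooperative robust output regulation problem on this class is to find one law \eqref{law} under which every system of the class has the following properties, for all $E_i$, $F$ and all initial conditions.
\end{Definition}

\begin{Property}\label{P1}
Each $\mbox{col}(x_i,u_i)$ differs from an $S$-signal by a sequence that tends to zero. If $m=p$ and $v=0$, then $x_i$ and $u_i$ tend to zero.
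\end{Property}

\begin{Property}\label{P2}
$e_i(t)\to0$ as $t\to\infty$, for $i=1,\dots,N$.
\end{Property}

There is no nominal model in this formulation. Exponential stability, which \cite{YH} requires of the nominal closed loop, is obtained on whole compact classes in Theorem \ref{thmP}.

\section{A GENERAL FRAMEWORK}\label{secF}

A time-varying stabilizer would distort a steady-state input passing through it. We therefore place the internal model after the stabilizer, so that the stabilizer is at rest in steady state.

Let $\beta$ be the companion matrix of $\mu_S$, and put $G=I_m\otimes\beta$ and $\Gamma=I_m\otimes(1,0,\dots,0)$. Then $(\Gamma,G)$ is observable, and the sequences $\Gamma G^tz$ are exactly the $S$-signals with values in $\R^m$. Follower $i$ runs
\begin{equation}\label{im}
z_i(t+1)=Gz_i(t)+\nu_i(t),\qquad u_i(t)=\Gamma z_i(t)+\bar u_i(t).
\end{equation}
The new input $\omega_i=\mbox{col}(\bar u_i,\nu_i)$ has dimension $\bar m=m(1+\deg\mu_S)$. Suppose that
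\begin{equation}\label{rank}
\mbox{rank}\begin{pmatrix}A_i-\lambda I&B_i\\ C_i&0\end{pmatrix}=n_i+p\qquad\mbox{for all }\lambda\in\sigma(S).
\end{equation}
Then the regulator equations $X_iS=A_iX_i+B_iU_i+E_i$, $0=C_iX_i+F$ are solvable for all $E_i$ and $F$ \cite[Theorem 1.9]{Hu}. Put $u_i^\circ(t)=U_iv(t+r_i)$, and choose $z_i^\circ$ with $z_i^\circ(t+1)=Gz_i^\circ(t)$ and $\Gamma z_i^\circ=u_i^\circ$. For $t\ge0$, the deviations $\tilde x_i=x_i-X_iv$, $\tilde z_i=z_i-z_i^\circ$ and $\tilde u_i=u_i-u_i^\circ$ satisfy
\begin{equation}\label{dev}
\begin{aligned}
\tilde x_i(t+1)&=A_i\tilde x_i(t)+B_i\tilde u_i(t-r_i), & e_i(t)&=C_i\tilde x_i(t),\\
\tilde z_i(t+1)&=G\tilde z_i(t)+\nu_i(t), & \tilde u_i(t)&=\Gamma\tilde z_i(t)+\bar u_i(t).
\end{aligned}
\end{equation}
Let $\xi_i(t)$ consist of $\tilde x_i(t)$, $\tilde z_i(t)$, the previous $r_i$ values of $\tilde u_i$, and the previous $r_{com}$ values of $e_i$. Then \eqref{dev}, with input $\omega_i$ and output $e_i(t-r_{com})$, is a delay-free system $(\cA_i,\cB_i,\cC_i)$ with state $\xi_i$. With $\cA=\mbox{diag}(\cA_i)$, and $\cB$, $\cC$ defined likewise, we obtain the \emph{auxiliary augmented system}
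\begin{equation}\label{aux}
\xi(t+1)=\cA\xi(t)+\cB\omega(t),\qquad \eta(t)=H\cC\xi(t).
\end{equation}

\begin{Lemma}\label{lemF}
Let $\sigma(S)$ lie on the unit circle, and let each $(A_i,B_i,C_i)$ be stabilizable and detectable and satisfy \eqref{rank}.

(i) $(\cA_i,\cB_i)$ is stabilizable, and $\sigma(\cA_i)\subset\sigma(A_i)\cup\sigma(S)\cup\{0\}$.

(ii) If $m=p$, then $(\cC_i,\cA_i)$ is detectable.

(iii) A solution with $\cC\xi(t)\to0$ and $\omega(t)=O(e^{-\sqrt t})$ has Properties \ref{P1} and \ref{P2}.
\end{Lemma}

\begin{Proof}
We omit the index $i$.

(i) The system is a cascade of $G$, $A$ and delay lines, which gives the spectrum. The input $\nu$ can bring $\tilde z$ to zero in one step, and $\bar u$ can assign $\tilde u(t)$ freely for $t\ge0$. Since $(A,B)$ is stabilizable, every state can thus be steered to zero asymptotically.

(ii) An unobservable eigenvector with eigenvalue $|\lambda|\ge1$ is determined by its components $x$ and $z$. They satisfy $Gz=\lambda z$, $(A-\lambda I)x+\lambda^{-r}B\Gamma z=0$ and $Cx=0$. If $\lambda\notin\sigma(S)$, then $z=0$, and $x=0$ by detectability. If $\lambda\in\sigma(S)$, the matrix in \eqref{rank} is square and nonsingular. Hence $x=0$ and $\Gamma z=0$, and $z=0$ by observability. So no such eigenvector exists.

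(iii) Property \ref{P2} is immediate. The norm of $G^t$ grows at most polynomially in $|t|$, so the series in $z_\infty=z(0)+\sum_{s\ge0}G^{-s-1}\nu(s)$ converges, and
\[
z(t)-G^tz_\infty=-\sum_{s\ge t}G^{t-1-s}\nu(s)\to0 .
\]
Thus $u(t)-\Gamma G^tz_\infty\to0$. Choose $L$ with $A+LC$ Schur. In
\[
x(t+1)=(A+LC)x(t)+Bu(t-r)+(E+LF)v(t)-Le(t),
\]
the forcing term is an $S$-signal $w$ plus a sequence that tends to zero. Hence $x(t)$ approaches the $S$-signal $\sum_{k\ge0}(A+LC)^kw(t-1-k)$. If $m=p$, then $\xi\to0$ by (ii). If also $v=0$, this gives $x\to0$ and $u\to0$.
\end{Proof}

\section{MAIN RESULT}\label{secM}

We use the six assumptions of \cite{YH}, imposed on each actual follower in place of a nominal model.

\begin{Assumption}\label{A1} Each $(A_i,B_i)$ is stabilizable.\end{Assumption}
\begin{Assumption}\label{A2} Each $(C_i,A_i)$ is detectable.\end{Assumption}
\begin{Assumption}\label{A3} Each follower satisfies \eqref{rank}.\end{Assumption}
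\begin{Assumption}\label{A4} $\bar{\mathcal G}$ is leader-rooted.\end{Assumption}
\begin{Assumption}\label{A5} $\sigma(S)$ lies on the unit circle.\end{Assumption}
\begin{Assumption}\label{A6} $\rho(A_i)\le1$ for each $i$.\end{Assumption}

\begin{Remark}
A follower with several state and input delays takes the form \eqref{sys} after its state is enlarged. It is covered whenever the enlarged model satisfies these assumptions.
\end{Remark}

We first stabilize \eqref{aux}. Let $\cP$ be a compact set of triples $(\cA_i,\cB_i,\cC_i)$ of a common order, with $\bar m$ inputs and $p$ outputs. We call $\cP$ \emph{admissible} if every member is stabilizable and detectable with $\rho(\cA_i)\le1$, and some point of the unit circle is an eigenvalue of no member. A \emph{$(\cP,\kappa)$-network} is a system \eqref{aux} of any size whose triples lie in $\cP$ and whose matrix $H$ satisfies \eqref{acc}. We use the norm of \eqref{acc} for its signals. In the next two lemmas, $c$ and the constants in $O(\cdot)$ depend only on $\cP$ and $\kappa$.

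A \emph{register} is a vector in $\R^N$ whose $i$th entry is held by follower $i$. For example, the $a$th components of the $\eta_i(t)$ form a register $\eta^a(t)$. If a register $f$ is applied as a pulse to input $b$, its contribution to $\eta^a$ after $\tau\ge1$ steps is $X_{\tau ab}f$, where
\begin{equation}\label{X}
X_{\tau ab}=H\,\mbox{diag}\big((\cC_i\cA_i^{\tau-1}\cB_i)_{ab}\big)\in\R^{N\times N}.
\end{equation}
A \emph{program} defines registers $f_1,\dots,f_Q$ in turn, each by an instruction of one of the types
\[
\mbox{(a) } f_j=\mbox{a data register},\qquad
\mbox{(b) } f_j=c'f_{j'}+c''f_{j''},\qquad
\mbox{(c) } f_j=X_{\tau ab}f_{j'},
\]
where $j',j''<j$. The real coefficients and the indices are the same for all networks.

\begin{Lemma}\label{lemB}
Let $\cP$ be admissible and $\kappa\ge1$. There are an integer $h$ and a program, using only $X_{\tau ab}$ with $\tau<h$, with the following property. For every $(\cP,\kappa)$-network and every $\xi(0)$, it computes from the data $H\cC\cA^t\xi(0)$, $0\le t<h$, inputs $\omega(0),\dots,\omega(h-1)$ under which $\|\xi(h)\|\le\frac12\|\xi(0)\|$.
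\end{Lemma}

\begin{Proof}
A matrix that is a strict contraction in some norm remains so under small perturbations. A finite cover of $\cP$ therefore gives $\alpha\in(0,1)$ and, for every network, block diagonal matrices $K$ and $L$ with
\begin{equation}\label{KL}
\|K\|,\ \|L\|\le c,\qquad \|(\cA+\cB K)^t\|,\ \|(\cA+L\cC)^t\|\le c\alpha^{2t}.
\end{equation}

\emph{Step 1: the partial transpose.} For a horizon $h$, stack the scaled signals
\[
U=(\alpha^{-t}\omega(t))_{t<h},\qquad Y=(\alpha^{-t}\cC\xi(t))_{t<h},\qquad Y^0=(\alpha^{-t}\cC\cA^t\xi(0))_{t<h},
\]
grouping the entries by follower. Then $Y=Y^0+\Theta U$ with $\Theta=\mbox{diag}(\Theta_i)$. The $(t,s)$ block of $\Theta_i$ is $\alpha^{s-t}\cC_i\cA_i^{t-s-1}\cB_i$ for $s<t$ and is zero otherwise.

Regard $H\Theta$ and $H\Theta^T$ as arrays of $N\times N$ matrices acting on registers. The entry of $H\Theta$ in position $((t,a),(s,b))$ is $\alpha^{s-t}X_{t-s,a,b}$ for $s<t$ and is zero otherwise. The entry of $H\Theta^T$ in position $((s,b),(t,a))$ is the same matrix. Hence a program can apply $H\Theta^T$, as well as any real polynomial in
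\[
Z=H\Theta\,H\Theta^T .
\]
For $\lambda\ge1$ and any $g$, \eqref{acc} and \eqref{accinv} give
\[
\ip{g}{H^{-1}(\lambda I+Z)g}=\lambda\ip{g}{H^{-1}g}+\ip{\Theta^Tg}{H\Theta^Tg}\ge\kappa^{-3}\|g\|^2 .
\]
The left side is at most $\kappa\|g\|\,\|(\lambda I+Z)g\|$. So $\lambda I+Z$ is invertible, and
\begin{equation}\label{res}
\|(\lambda I+Z)^{-1}\|\le\kappa^4,\qquad\lambda\ge1 .
\end{equation}

\emph{Step 2: an ideal input.} The constants in this step do not depend on $h$. Take
\begin{equation}\label{ideal}
U=-H\Theta^T(I+Z)^{-1}HY^0 .
\end{equation}
Then $HY=HY^0+H\Theta U=(I+Z)^{-1}HY^0$, and so $H^{-1}U=-\Theta^THY$. Let $U'$ and $Y'$ be the scaled signals produced from $\xi(0)$ by the feedback $\omega=K\xi$. By \eqref{KL}, $\|(U',Y')\|\le c\|\xi(0)\|$. Since $Y-Y'=\Theta(U-U')$, we have
\[
\ip{U-U'}{H^{-1}U}+\ip{Y-Y'}{HY}=0 .
\]
Together with \eqref{acc} and \eqref{accinv}, this yields
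\[
\kappa^{-3}\|(U,Y)\|^2\le\ip{U'}{H^{-1}U}+\ip{Y'}{HY}\le\kappa\|(U',Y')\|\,\|(U,Y)\| .
\]
Thus $\|\omega(t)\|+\|\cC\xi(t)\|\le c\alpha^t\|\xi(0)\|$ for $t<h$. Write $\xi(t+1)=(\cA+L\cC)\xi(t)+\cB\omega(t)-L\cC\xi(t)$. By \eqref{KL},
\[
\|\xi(h)\|\le c\Big(\alpha^{2h}+\sum_{t<h}\alpha^{2(h-1-t)}\alpha^t\Big)\|\xi(0)\|\le c\Big(\alpha^{2h}+\frac{\alpha^{h-1}}{1-\alpha}\Big)\|\xi(0)\| .
\]
Fix $h$ so that the right side is at most $\frac14\|\xi(0)\|$.

\emph{Step 3: polynomial approximation.} We use Runge's pole shifting argument. Call $\lambda\ge1$ \emph{good} if there are real polynomials $\varphi_k$ such that $\varphi_k(Z)\to(\lambda I+Z)^{-1}$ uniformly over all $(\cP,\kappa)$-networks. With $h$ fixed, $\|Z\|$ is uniformly bounded, so all large $\lambda$ are good by the Neumann series. If $\lambda$ is good, $\lambda'\ge1$ and $|\lambda-\lambda'|\le1/(2\kappa^4)$, then by \eqref{res} the series
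\[
(\lambda'I+Z)^{-1}=\sum_{k\ge0}(\lambda-\lambda')^k(\lambda I+Z)^{-k-1}
\]
converges uniformly. Hence $\lambda'$ is good. After finitely many such steps, $1$ is good.

Replace $(I+Z)^{-1}$ in \eqref{ideal} by a polynomial in $Z$ so close to it that $\xi(h)$ changes by at most $\frac14\|\xi(0)\|$ in every network. The vector $HY^0$ consists of scaled data registers. By Step 1, a program computes the resulting input.
\end{Proof}

The followers must now run programs on the moving network. A \emph{routine of length $T$} is a feedback rule
\begin{equation}\label{rout}
\omega_i(t)=\sum_{s=0}^{t-1}{\mathcal K}(t,s)\eta_i(s),\qquad 0\le t<T,
\end{equation}
with the same matrices for all $i$. Here time is counted from the start of the routine.

\begin{Lemma}\label{lemR}
Let $\cP$ be admissible and $\kappa\ge1$. There is a routine under which every $(\cP,\kappa)$-network satisfies
\[
\|\xi(T)\|\le\tfrac12\|\xi(0)\|,\qquad \|\xi(t)\|+\|\omega(t)\|\le c\|\xi(0)\|\quad(0\le t<T).
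\]
\end{Lemma}

\begin{Proof}
Let $h$ be as in Lemma \ref{lemB}, and let $k$ be a large integer.

\emph{Step 1: a program that contracts by $2^{-k}$.} Suppose that the data $H\cC\cA^t\bar\xi$, $0\le t<kh$, are given for some state $\bar\xi$. We plan inputs $\omega^*(t)$ in $k$ blocks of length $h$. Let $\xi^l$ be the state reached from $\bar\xi$ after $l$ blocks. For $0\le t<h$,
\[
H\cC\cA^t\xi^l=H\cC\cA^{lh+t}\bar\xi+\sum_{s<lh}H\cC\cA^{lh+t-s-1}\cB\,\omega^*(s).
\]
For each $l<k$, these vectors are computed from the data and the earlier blocks by $O(k)$ instructions. The program of Lemma \ref{lemB} then gives the next block. Altogether we get a program with $Q=O(k^2)$ instructions, coefficients bounded independently of $k$, and indices $\tau<kh$, such that
\begin{equation}\label{plan}
\Big\|\cA^{kh}\bar\xi+\sum_{t<kh}\cA^{kh-1-t}\cB\,\omega^*(t)\Big\|\le2^{-k}\|\bar\xi\| .
\end{equation}

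\emph{Step 2: the routine.} With $d$ and $\gamma$ from Lemma \ref{lemPred}, put
\[
\delta=2^{-k^3},\qquad t_j=k^6d+(j-1)kh,\qquad t_*=t_{Q+1},\qquad T=t_*+kh .
\]
Then $T-t_1=O(k^3)$ and $T=O(k^6)$. By linearity, assume $\|\xi(0)\|=1$. Let $f_1,\dots,f_Q$ be the exact registers of the program for $\bar\xi=\cA^{t_*}\xi(0)$. The routine has three phases.

In the first phase, $t<t_1$, the input is zero and each follower records $\eta_i(t)$. For $t_1\le t<T$, Lemma \ref{lemPred} with $\ell=k^6$ and $j=t-t_1$ gives a polynomial $R_t(z)=\sum_{s<t_1}R_{t,s}z^s$. Each follower forms the forecast $\hat\eta_i(t)=\sum_{s<t_1}R_{t,s}\eta_i(s)$. Thus $\hat\eta(t)=H\cC R_t(\cA)\xi(0)$. For large $k$,
\begin{equation}\label{fore}
\|\hat\eta(t)-H\cC\cA^t\xi(0)\|\le c\,\gamma^{T-t_1}2^{-k^6/2}\le\delta^{Q+1},
\end{equation}
because $\delta^{-(Q+1)}=2^{O(k^5)}$.

In the second phase, $t_1\le t<t_*$, the followers compute an approximation $\hat f_j$ of $f_j$ during $t_j\le t<t_{j+1}$. For an instruction of type (a), they use the corresponding component of $\hat\eta(t_*+t)$. For type (b), they form $c'\hat f_{j'}+c''\hat f_{j''}$. For type (c), they apply the pulse $\delta_j\hat f_{j'}$ to input $b$ at time $t_j$, where $\delta_j=\delta^{Q+1-j}$, and set
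\begin{equation}\label{probe}
\hat f_j=\delta_j^{-1}\big(\eta^a(t_j+\tau)-\hat\eta^a(t_j+\tau)\big).
\end{equation}
All other inputs in this phase are zero.

In the third phase, $t_*\le t<T$, they apply the computed approximation of $\omega^*(t-t_*)$. All operations are linear and the same for every follower. Since $t_j+\tau<t_{j+1}$, each input uses only earlier values of the follower's own measurement. So the rule has the form \eqref{rout}.

\emph{Step 3: the errors.} By Lemma \ref{lemPred}(i), there is $M\ge2$, polynomial in $k$, which bounds $Q$, all sums $|c'|+|c''|$, and the norms of $\cA^t$, $\cA^t\cB$, $H\cC\cA^t$ and $H\cC\cA^t\cB$ for $t\le T$. It also bounds the $X_{\tau ab}$ that are used. Put
\[
\Phi_j=\max\{1,\|\hat f_1\|,\dots,\|\hat f_j\|\},\qquad \epsilon_j=\max_{l\le j}\|\hat f_l-f_l\|,\qquad \Phi_0=1,\quad\epsilon_0=0 .
\]
The signal $\eta(t_j+\tau)$ is the sum of the free response, the response to the pulse at $t_j$, and the responses to earlier pulses. For $l<j$ we have $\delta_l/\delta_j\le\delta$. Hence \eqref{fore} and \eqref{probe} give
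\[
\|\hat f_j-X_{\tau ab}\hat f_{j'}\|\le\delta+QM\delta\,\Phi_{j-1}\le2\delta M^2\Phi_{j-1}.
\]
The error made in an instruction of type (a) obeys the same bound by \eqref{fore}, and type (b) makes no error. For large $k$ we have $2\delta M^2\le1$. Then $\Phi_j\le(M+1)\Phi_{j-1}$, so $\Phi_j\le M^{2j}$. It follows that $\epsilon_j\le M\epsilon_{j-1}+2\delta M^{2j}$, and by induction $\epsilon_j\le2j\delta M^{2j}$.

The state $\xi(T)$ is the vector in \eqref{plan}, plus the effect of the errors in $\omega^*$, plus the effect of the pulses. Therefore
\[
\|\xi(T)\|\le2^{-k}M+kh\,\bar m\,M\epsilon_Q+QM\delta\,\Phi_Q\le2^{-k}M+2^{-k^3+O(k^2\log k)} .
\]
This tends to zero as $k\to\infty$. Fix $k$ so that it is at most $\frac12$. The second claim holds because the routine now has finitely many fixed coefficients, and $\cA$, $\cB$, $\cC$ and $H$ are uniformly bounded.
\end{Proof}

Next we remove all prior knowledge. A given network has finitely many eigenvalues, so a moving point of the unit circle eventually avoids them.

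\begin{Lemma}\label{lemU}
For every subexponential rate $\psi$, there is an infinite succession of routines, depending only on $\bar m$, $p$ and $\psi$, with the following property. If the digraph is leader-rooted and each $(\cA_i,\cB_i,\cC_i)$, of any order, is stabilizable and detectable with $\rho(\cA_i)\le1$, then every solution of \eqref{aux} satisfies $|\xi(t)|+|\omega(t)|=O(e^{-\psi(t)})$.
\end{Lemma}

\begin{Proof}
Let $\cP_k$ be the set of triples $(A,B,C)$ of order $k$ such that
\begin{itemize}
\item $\|A\|,\|B\|,\|C\|\le k$ and $\rho(A)\le1$;
\item the distance from $e^{\mathrm i/k}$ to $\sigma(A)$ is at least $1/k^2$;
\item $\rho(A+BK)\le1-1/k$ and $\rho(A+LC)\le1-1/k$ for some $K$, $L$ of norm at most $k$.
\end{itemize}
It is the projection of a compact set, and it is admissible. Let routine $k$ be given by Lemma \ref{lemR} for $(\cP_k,k)$, with length $T_k$ and constant $c_k$. Put $\bar T_k=\max\{T_k,T_{k+1}\}$.

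We repeat routine $k$ during $s_k\le t<s_{k+1}$, where $s_1=0$. Given $s_k$, choose $s_{k+1}-s_k$ to be a positive multiple of $T_k$ so large that
\begin{equation}\label{sched}
c_{k+1}2^{\,1-(t-s_k)/\bar T_k}\le e^{-\psi(t)}\qquad\mbox{for all }t\ge s_{k+1}.
\end{equation}
This is possible because $\psi(t)/t\to0$.

Now fix a network, and weights $\pi_i$ as in Remark \ref{remG}. Adding zero blocks raises the order of a triple to $k$ without changing its signals or their norms. Since $\sigma(\cA)\cup\{0\}$ is finite, its distance from $e^{\mathrm i/k}$ is at least $|e^{\mathrm i/k}-1|\ge1/k^2$ for large $k$. So there is $k_0$ such that the network is a $(\cP_k,k)$-network for all $k\ge k_0$. From time $s_{k_0}$ on, each completed routine at least halves $\|\xi\|$.

Let $k\ge k_0$ and $s_{k+1}\le t<s_{k+2}$. At least $(t-s_k)/\bar T_k-1$ routines are completed between $s_k$ and $t$. By Lemma \ref{lemR} and \eqref{sched},
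\[
\|\xi(t)\|+\|\omega(t)\|\le e^{-\psi(t)}\|\xi(s_k)\|\le e^{-\psi(t)}\|\xi(s_{k_0})\| .
\]
\end{Proof}

\begin{Theorem}\label{thmU}
Let $S$ satisfy Assumption \ref{A5}, and let $\psi$ be a subexponential rate. There is a linear control law \eqref{law}, depending only on $m$, $p$, $\mu_S$ and $\psi$, that solves the cooperative robust output regulation problem on the class of all systems \eqref{sys}, \eqref{meas} satisfying Assumptions \ref{A1}--\ref{A4} and \ref{A6}. No bound on $N$, $n_i$, $r_i$ or $r_{com}$ is needed. Every solution satisfies $e_i(t)=O(e^{-\psi(t)})$, with a constant that depends on the system and the initial condition.
\end{Theorem}

\begin{Proof}
Use \eqref{im}, with $\omega_i$ generated by the routines of Lemma \ref{lemU} for the rate $\psi(t)+\sqrt t$. This is a law \eqref{law}, whose state consists of $z_i$ and the measurements of the current routine.

Replace each $(\cA_i,\cB_i,\cC_i)$ by its quotient modulo the unobservable subspace. This changes neither $\omega$ nor $\cC\xi$. By Lemma \ref{lemF}(i), the quotient is stabilizable and observable and has spectral radius at most $1$. Lemma \ref{lemU} shows that $\omega(t)$ and $e_i(t-r_{com})=\cC_i\xi_i(t)$ are $O(e^{-\psi(t)-\sqrt t})$. The bound on $e_i(t)$ follows because $\psi$ is nondecreasing, and Lemma \ref{lemF}(iii) gives both properties.
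\end{Proof}

On a compact class, a single routine suffices.

\begin{Theorem}\label{thmP}
Let $m=p$, and let $S$ satisfy Assumption \ref{A5}. Let $W$ be a compact set of triples $(A,B,C)$ satisfying Assumptions \ref{A1}--\ref{A3} and \ref{A6}, and suppose that some point of the unit circle is an eigenvalue of no member. For all $\bar r\ge0$ and $\kappa\ge1$, there are a periodic law \eqref{law}, an open set $W'\supset W$ and $\varrho<1$ with the following property. For every $N$, every digraph in $\mathbb G(\kappa)$, all followers in $W'$ and all delays $r_i,r_{com}\le\bar r$, the closed-loop system is exponentially stable when $v=0$, and $e_i(t)=O(\varrho^t)$ for all $E_i$, $F$ and initial conditions.
\end{Theorem}

\begin{Proof}
Let $\cP$ be the set of auxiliary triples obtained from $W$ and the finitely many pairs of delays, padded to a common order. It is compact. The points of the unit circle that are eigenvalues of no member of $W$ form a nonempty relatively open set, so one of them lies outside $\sigma(S)$. By Lemma \ref{lemF}(i) and (ii), $\cP$ is admissible. Use \eqref{im} and repeat the routine of Lemma \ref{lemR}. The state of this law is $z_i$ together with the last $T$ values of $\eta_i$.

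The map $\xi(0)\mapsto\xi(T)$ is a fixed finite sum of products of $\cA$, $\cB$, $\cC$, $H$ and the matrices $I_N\otimes{\mathcal K}(t,s)$. On bounded sets it is Lipschitz in $(\cA,\cB,\cC)$, with a constant independent of $N$. Its norm is therefore at most $\frac34$ when all followers lie in a small bounded neighborhood $W'$ of $W$. Shrink $W'$ so that \eqref{rank} holds on it. Then $\|\xi(t)\|+\|\omega(t)\|\le c\varrho^t\|\xi(0)\|$ with $\varrho=(3/4)^{1/T}$. The errors $e_i$ and the stored measurements decay at the same rate. When $v=0$, the deviations in \eqref{dev} are the original variables, so the closed-loop system is exponentially stable.
\end{Proof}

The last theorem shows which restrictions are unavoidable.

\begin{Theorem}\label{thmC}
Let $S$ satisfy Assumption \ref{A5}, and consider any linear control law \eqref{law}.

(i) If Assumption \ref{A4} fails, then Property \ref{P2} fails for some $E_i$, $F$ and initial condition.

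(ii) Let $N=1$, fix the delays, and let the follower $(A,B,C)$ be detectable with $\rho=\rho(A)>1$. If $0<a_*<\big(\frac{\rho-1}{\rho+1}\big)^2$, then $e_1$ is unbounded for some weight $a_{10}\in[a_*,1]$ and some initial condition.

(iii) There is a system satisfying Assumptions \ref{A1}--\ref{A6}, with $N=1$ and no delays, that has a solution along which $e_1$ does not tend to zero exponentially.

(iv) For $m=p=2$, there is a compact set of followers satisfying Assumptions \ref{A1}--\ref{A3} and \ref{A6} whose members cannot all be exponentially stabilized by one periodic law, even with $N=1$, $a_{10}=1$ and no delays.
\end{Theorem}

\begin{Proof}
Throughout, the initial controller states and the past inputs and outputs of the followers are zero, and $E_i=0$.

(i) The followers not reachable from node $0$ receive nothing from the other nodes. If they start at zero, their outputs remain zero. For suitable $F$ and $v(0)$, the output $y_0$ is a nonzero $S$-signal and does not tend to zero.

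(ii) Take $v=0$. By induction, $x_1(t)$ is a polynomial in $a=a_{10}$ of degree at most $t$, with value $A^tx_1(0)$ at $a=0$. An eigenvector of $A$ for an eigenvalue of modulus $\rho$ is not in the kernel of $C$. Take its real or imaginary part as $x_1(0)$, so that some component $p_t(a)$ of $e_1(t)$ satisfies $\limsup_t\rho^{-t}|p_t(0)|>0$. Choose $s$ with $a_*<s<\big(\frac{\rho-1}{\rho+1}\big)^2$. Then $(1+\sqrt s)/(1-\sqrt s)<\rho$. By Lemma \ref{lemPoly}(i) on $[0,1]$, the sequence $p_t(a)$ cannot be bounded for every $a\in[a_*,1]$.

(iii) Take $a_{10}=1$, $A=0$, $B=a\,(I_p\ \ 0)$ and $C=I_p$. The assumptions hold for every real $a\ne0$. Let $x_1(0)=0$, and let $Fv$ be a nonzero $S$-signal. Then $e_1(t)$ is a polynomial in $a$ of degree at most $t$, and its value $Fv(t)$ at $a=0$ does not tend to zero. Apply Lemma \ref{lemPoly}(ii) to its components.

(iv) Let $A_\theta$ be the plane rotation by $\theta\in[0,2\pi]$, and let $B=C=I_2$ and $v=0$. By induction, for $t\ge1$ the vector $x_1(t)-A_\theta^tx_1(0)$ is a trigonometric polynomial in $\theta$ of degree less than $t$. The term $A_\theta^tx_1(0)$ contains only the frequencies $\pm t$. By orthogonality,
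\[
\frac1{2\pi}\int_0^{2\pi}|x_1(t)|^2\,d\theta\ge|x_1(0)|^2\qquad\mbox{for all }t .
\]
Under a periodic law, the closed-loop transition matrix over one period is continuous in $\theta$. If it were Schur for every $\theta$, its powers would tend to zero uniformly by compactness. This contradicts the inequality.
\end{Proof}

\begin{Remark}
Theorems \ref{thmU} and \ref{thmC}(ii) give an exact solvability condition. Let $S$ satisfy Assumption \ref{A5}, and take any set of followers satisfying Assumptions \ref{A1}--\ref{A3}. One linear law regulates all leader-rooted networks formed from this set \emph{if and only if} every member satisfies Assumption \ref{A6}.
\end{Remark}

\begin{Remark}
These are solvability results. The routines are long and their gains are very large, and we claim no robustness to persistent noise for the law of Theorem \ref{thmU}. When $m>p$, the redundant inputs may keep a motion at the frequencies of $S$ even if $v=0$. This motion does not appear in the outputs.
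\end{Remark}

\section{EXAMPLE}\label{secE}

In the example of \cite{YH}, $\sigma(S)=\{e^{\mathrm i},e^{-\mathrm i}\}$ and
\[
A_i=\begin{pmatrix}1&1+w_{i1}\\0&1\end{pmatrix},\qquad B_i=\begin{pmatrix}1+w_{i2}\\1\end{pmatrix},\qquad C_i=\begin{pmatrix}1&0\end{pmatrix}.
\]
The design there is for four followers on a known digraph with unit delays, and its guarantee holds near $w=0$.

Such a follower is stabilizable and detectable exactly when $w_{i1}\ne-1$. Its transfer function is $n_w(z)/(z-1)^2$, where $n_w(z)=(1+w_{i2})(z-1)+1+w_{i1}$. For $w_{i1}\ne-1$, the polynomial $n_w$ is real, nonzero and of degree at most one. It cannot vanish at $e^{\pm\mathrm i}$, so \eqref{rank} holds.

By Theorem \ref{thmU}, one linear law regulates any number of these followers, on any leader-rooted digraph, for all $r_i$ and $r_{com}$, whenever every $w_{i1}\ne-1$. A follower with $w_{i1}=-1$ is not stabilizable, so this parameter set is the largest possible. All eigenvalues equal $1$, so Theorem \ref{thmP} applies to every compact subset.

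Time variation is necessary here. Let $N=1$ and $a_{10}=1$, and let $r$ be the total delay. Consider a time-invariant law with transfer function $n_c/d_c$, where $d_c$ is its characteristic polynomial. The closed-loop polynomial $z^r(z-1)^2d_c(z)-n_w(z)n_c(z)$ is monic, so it can be Schur only if its value $-(1+w_{11})n_c(1)$ at $z=1$ is positive. This cannot hold for both signs of $1+w_{11}$.

\section{CONCLUSION}\label{secC}

We have shown that the assumptions under which \cite{YH} obtains local robustness already allow one linear time-varying law to regulate all followers, leader-rooted digraphs and constant delays of the model considered. Given the other assumptions, the absence of exponentially unstable modes is exactly what makes such a law possible. For square followers, compact classes with a missing point on the unit circle admit a periodic law with exponential convergence. The least achievable noise gain, and communication delays that differ between edges, are left open.

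\section*{APPENDIX}

\begin{ALemma}\label{lemPred}
Let $\mathcal M$ be a compact set of real $n\times n$ matrices of spectral radius at most $1$, none of which has the eigenvalue $e^{\mathrm i\theta_0}$.

(i) There is $c$ such that $\|A^t\|\le c(1+t)^{n-1}$ for all $A\in\mathcal M$ and $t\ge0$.

(ii) There are an integer $d\ge1$ and $\gamma\ge1$ with the following property. For all integers $\ell\ge1$ and $j\ge0$, some real polynomial $R$ of degree less than $\ell d$ satisfies
\[
\|A^{\ell d+j}-R(A)\|\le\gamma^j2^{-\ell/2}\qquad\mbox{for all }A\in\mathcal M .
\]
\end{ALemma}

\begin{Proof}
Let $Y$ be an $n\times n$ matrix with $\rho(Y)\le\vartheta$, where $\vartheta>0$. Its Schur triangular form is bounded entrywise in modulus by $\vartheta I+V$, where $V$ is nonnegative and strictly triangular, and $\|V\|$ is at most the Frobenius norm $\|Y\|_F$. Hence
\begin{equation}\label{schur}
\|Y^t\|\le\sum_{k<n}\binom tk\vartheta^{t-k}\|Y\|_F^k .
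\end{equation}
This gives (i).

For (ii), let $\Lambda$ be the union of the spectra of the members of $\mathcal M$. It is compact and omits $e^{\pm\mathrm i\theta_0}$. Put
\[
g(w)=4\sum_{k=1}^{J-1}\Big(1-\frac kJ\Big)\cos(k\theta_0)\,w^k .
\]
Then $\mbox{Re}\,g(e^{-\mathrm i\theta})={\mathcal F}_J(\theta-\theta_0)+{\mathcal F}_J(\theta+\theta_0)-2$, where ${\mathcal F}_J$ is the Fej\'er kernel. As $J\to\infty$, this kernel tends to zero uniformly away from the multiples of $2\pi$. Fix $J$ so that $\mbox{Re}\,g(1/z)\le-1$ for all $z\in\Lambda$ with $|z|=1$. For small $\varepsilon>0$, we have $|1+\varepsilon g(1/z)|<1$ at these points. By compactness, the same holds for all $z\in\Lambda$ with $|z|\ge\rho_1$, for some $\rho_1\in(0,1)$.

For $d_0\ge J$, the polynomial $q_0(z)=z^{d_0}(1+\varepsilon g(1/z))$ is real and monic. It tends to zero uniformly on $|z|\le\rho_1$ as $d_0\to\infty$. So $\max_\Lambda|q_0|<1$ for large $d_0$. By \eqref{schur} with $Y=q_0(A)$, some power $q$ of $q_0$ satisfies $\|q(A)\|\le\frac12$ on $\mathcal M$. Let $d=\deg q$.

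Divide $z^{\ell d+j}=D(z)q(z)^\ell+R(z)$ with $\deg R<\ell d$. Put $\tilde q(w)=w^dq(1/w)$, so that $\tilde q(0)=1$. Expansion at infinity gives $D(z)=\sum_{k=0}^jD_kz^{j-k}$, where the $D_k$ are the Taylor coefficients of $\tilde q^{-\ell}$ at zero. Choose $\gamma_0\ge1$ so that $\|A\|\le\gamma_0$ on $\mathcal M$ and $|\tilde q(w)|\ge2^{-1/2}$ for $|w|\le1/\gamma_0$. Cauchy's estimate gives $|D_k|\le2^{\ell/2}\gamma_0^k$. Thus
\[
\|D(A)q(A)^\ell\|\le(j+1)\gamma_0^j2^{-\ell/2},
\]
and (ii) holds with $\gamma=2\gamma_0$.
\end{Proof}

\begin{ALemma}\label{lemPoly}
For $t\ge0$, let $p_t$ be a real polynomial of degree at most $t$.

(i) Let $I$ be a compact interval and $0<s<1$. If $\sup_t|p_t(a)|<\infty$ for all $a$ in a subset of $I$ of measure greater than $(1-s)|I|$, then $\max_I|p_t|=O\big(\big(\frac{1+\sqrt s}{1-\sqrt s}\big)^t\big)$.

(ii) If $p_t(a)$ tends to zero exponentially for every real $a\ne0$, at a rate that may depend on $a$, then $p_t(0)\to0$.
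\end{ALemma}

\begin{Proof}
(i) For some $M$, the set $\{a\in I:\sup_t|p_t(a)|\le M\}$ has measure at least $(1-s)|I|$. The Remez inequality \cite[Theorem 5.1.1]{BE} states that a real polynomial of degree at most $t$, bounded by $M$ on such a set, is bounded on $I$ by $M{\mathcal T}_t\big(\frac{1+s}{1-s}\big)$, where ${\mathcal T}_t$ is the Chebyshev polynomial. Now use ${\mathcal T}_t(x)\le(x+\sqrt{x^2-1})^t$ for $x\ge1$.

(ii) By (i), $\limsup_tt^{-1}\log\max_{[-b,b]}|p_t|\le0$ for every $b>0$. Bernstein's lemma \cite[Theorem 5.5.7]{Ra} gives $|p_t|\le\vartheta^t\max_{[-b,b]}|p_t|$ inside the ellipse with foci $\pm b$ and sum of semi-axes $\vartheta b$. For each $\vartheta>1$, this ellipse contains the disc $|z|\le3$ when $b$ is large. Hence
\begin{equation}\label{disc}
\limsup_{t\to\infty}\ t^{-1}\log\max_{|z|\le3}|p_t(z)|\le0 .
\end{equation}
The closed sets $\{a\in[1,2]:|p_t(a)|\le Me^{-t/M}\mbox{ for all }t\}$, $M=1,2,\dots$, cover $[1,2]$. By Baire's theorem, one of them contains a closed interval $I'$ of positive length. Let $\chi\in(0,1)$ be the harmonic measure of $I'$ at $0$ in the domain $\{|z|<3\}\setminus I'$. The two-constant theorem \cite[Theorem 4.3.7]{Ra} gives
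\[
|p_t(0)|\le\big(Me^{-t/M}\big)^{\chi}\big(\max_{|z|\le3}|p_t(z)|\big)^{1-\chi}.
\]
By \eqref{disc}, the right side tends to zero.
\end{Proof}

\end{document}
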